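\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}
\allowdisplaybreaks
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A sharp convergence exponent for the difference-of-convex algorithm
and dimension-free rates for log-determinant problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jiang showed that, under an extended Polyak--{\L}ojasiewicz condition with constant $\mu$, each step of the difference-of-convex algorithm (DCA) divides the optimality gap by at least $1+\mu$.
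We improve this factor to $(1+\mu)^{1+\sigma}$, where $\sigma\in[0,1]$ measures the local symmetry of the Bregman distance of the subtracted function.
The exponent is optimal for every $\sigma$.
If the subtracted function is self-concordant, the gap after $k$ steps is $O((1+\mu)^{-2k})$, the square of the known rate.
Without symmetry, the known rate cannot be improved for any $\mu$, even asymptotically.
We then obtain explicit global rates for three nonconvex log-determinant problems from information theory.
For the Gaussian broadcast channel with private messages and weight $\lambda>1$, DCA contracts globally by $1/\lambda$, and the gap eventually contracts by $\lambda^{-2}+o(1)$.
Both factors are sharp and depend on neither the dimension nor the channel.
\end{abstract}

\section{Introduction}

We study difference-of-convex (DC) programs
\begin{equation}\label{eq:prob}
\text{minimize}\quad f(x)=g(x)-h(x)\qquad\text{subject to}\quad x\in\cC,
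\end{equation}
in which $g$, $h$ and $\cC\subseteq\mathbb R^d$ are convex and $h$ is differentiable.
The difference-of-convex algorithm (DCA) \cite{PL97} linearizes $h$ at the current point and sets
\begin{equation}\label{eq:dca}
x^{(k+1)}\in\argmin_{x\in\cC}\big(g(x)-\ip{\nabla h(x^{(k)})}{x}\big).
\end{equation}
Our subject is the decay of the gap $\Delta_k=f(x^{(k)})-f^\star$, where $f^\star$ is the global minimum.

Building on \cite{FFS23}, Yao and Jiang \cite[Theorem~1]{YJ23} proved for compact $\cC$ that an extended Polyak--{\L}ojasiewicz (PL) condition with constant $\mu$ implies
\begin{equation}\label{eq:old}
\Delta_{k+1}\le(1+\mu)^{-1}\Delta_k .
\end{equation}
They applied this bound to three log-determinant problems.
Two questions remain.
The first is whether \eqref{eq:old} is the right rate.
For $h$ a multiple of $\|x\|_2^2$ the exact factor is known to be $(1+\mu)^{-2}$ \cite{CCSW22,PG26}, but in none of the three applications is $h$ quadratic.
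The second is how fast DCA actually is on these problems.
No explicit $\mu$ is given in \cite{YJ23}, and the verification of the condition there has gaps (see Section~\ref{sec:apps}).

Our main result, Theorem~\ref{thm:main}, answers the first question. The extended PL condition implies
\[
\Delta_{k+1}\le(1+\mu)^{-1-\sigma(\Delta_k)}\Delta_k ,
\]
where $\sigma(\Delta)\in[0,1]$ is a local symmetry coefficient of $h$.
The function $g$ may be nonsmooth and $\cC$ may be unbounded.
For self-concordant $h$, which includes all three applications, it follows that $\Delta_k=O((1+\mu)^{-2k})$.
The leading term of the iteration complexity is thus halved.
Examples show that the exponent $1+\sigma$ is optimal, and that no improvement of \eqref{eq:old} is possible for arbitrary $h$.

For the second question we give global rates with no explicit dependence on the dimension.
For the private-message problem and the generalized Brascamp--Lieb problem, Theorem~\ref{thm:main} yields the exact worst-case asymptotic factor.
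For the common-message problem we determine for which of the weights allowed in \cite{YJ23} DCA is globally convergent. It is not so for all of them.

Section~\ref{sec:back} fixes notation and discusses earlier work.
Section~\ref{sec:conv} contains the convergence theorem and the lower bounds, Section~\ref{sec:apps} the applications, and Section~\ref{sec:concl} some closing remarks.

\section{Background and related work}\label{sec:back}

Symmetric matrices carry the trace inner product and the semidefinite order $\preceq$.
Let $G=g+\delta_\cC$, where $\delta_\cC$ is the indicator function of $\cC$.
We write
\[
\partial f(x)=\partial G(x)-\nabla h(x),\qquad
\cL(\Delta)=\{x\in\cC\mid f(x)-f^\star\le\Delta\}.
\]
For differentiable $g$ we have $\partial f(x)=\nabla f(x)+N_\cC(x)$, with $N_\cC$ the normal cone.

\subsection{DCA and Bregman distances}

The Bregman distance of $h$ is $d_h(x,z)=h(x)-h(z)-\ip{\nabla h(z)}{x-z}$.
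We measure a vector $v$ at the point $x$ by
\begin{equation}\label{eq:R}
R_x(v)=\sup_u\big(\ip vu-d_h(x+u,x)\big)\in[0,+\infty].
\end{equation}
This is the dual distance $d_{h^*}(\nabla h(x)+v,\nabla h(x))$, with $x$ as the subgradient of the conjugate $h^*$ at $\nabla h(x)$.
For $v=\nabla h(z)-\nabla h(x)$ the supremum is attained at $u=z-x$, so
\begin{equation}\label{eq:dual}
R_x(\nabla h(z)-\nabla h(x))=d_h(x,z).
\end{equation}
As observed in \cite{FFS23}, the step \eqref{eq:dca} minimizes $f+d_h(\cdot,x^{(k)})$ over $\cC$. Hence
\begin{equation}\label{eq:descent}
\Delta_{k+1}+d_h(x^{(k+1)},x^{(k)})\le\Delta_k,\qquad
\nabla h(x^{(k)})-\nabla h(x^{(k+1)})\in\partial f(x^{(k+1)}).
\end{equation}

A $C^3$ convex function is \emph{$M$-self-concordant} if its restriction $\phi$ to any line satisfies $|\phi'''|\le2M(\phi'')^{3/2}$.
If the $S_j$ are affine and $\alpha_j>0$, then $-\sum_j\alpha_j\log\det S_j(x)$ has this property with $M=(\min_j\alpha_j)^{-1/2}$ \cite{NN94}.

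\subsection{Linear convergence under PL conditions}

Abbaszadehpeivasti, de Klerk and Zamani \cite{AdZ21} proved a linear rate for DCA under the classical PL inequality and Euclidean smoothness assumptions.
Faust, Fawzi and Saunderson \cite{FFS23} introduced the Bregman form of the inequality, which \cite{YJ23} extends to constraints.
The rate in \cite{FFS23} gains a second factor if a second inequality, in the distance $d_{g^*}$, is assumed as well.
We assume only the first.
Related conditions have since been studied for generalized convexity \cite{OLP25}, in Wasserstein space \cite{BAM26}, and for damped and continuous-time DCA \cite{Niu26}.

The closest work is Euclidean.
Chen, Chewi, Salim and Wibisono \cite[Theorem~9]{CCSW22} obtained the sharp squared rate of the proximal point method by differentiating the Moreau envelope with respect to the stepsize.
The same argument gives exact rates for the proximal gradient method in \cite{PG26}.
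We borrow this envelope argument, and claim nothing new for quadratic $h$.
The difficulty for other $h$ is that $R_x$ is not homogeneous.
Analyses of the Bregman gradient method deal with this by assuming a scaling inequality \cite{BBC19}.
We derive the scaling from a local version of the symmetry coefficient of Bauschke, Bolte and Teboulle \cite{BBT17}.

\section{Global convergence of DCA with a sharp exponent}\label{sec:conv}

\subsection{The convergence theorem}

\begin{assumption}\label{as}
Problem \eqref{eq:prob} and the starting point satisfy the following.
\begin{enumerate}
\item The set $\cC$ and the function $g$ are closed and convex. The function $h$ is convex and differentiable on its domain, which is open and contains $\cC$.
\item The sublevel sets of $f$ in $\cC$ are bounded, and $x^{(0)}\in\cC\cap\dom g$.
\item There is $\mu>0$ such that, for all $x\in\cL(\Delta_0)$,
\begin{equation}\label{eq:pl}
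\mu(f(x)-f^\star)\le R_x(v)\qquad\text{for all }v\in\partial f(x).
\end{equation}
\end{enumerate}
\end{assumption}

By the first two items the sets $\cL(\Delta)$ are compact, so \eqref{eq:prob} and \eqref{eq:dca} have solutions.
Since DCA can be restarted at any iterate, \eqref{eq:pl} is needed only on the current sublevel set.

Inequality \eqref{eq:pl} is the condition of \cite{YJ23}.
There $\cC$ is compact, $g$ is $C^1$, and the inequality is imposed for $v=\nabla f(x)+y$ with $y\in N_\cC(x)$ and $\|y\|_2\le r$.
The proof in \cite{YJ23} takes $r>\max_\cC(\|\nabla g\|_2+\|\nabla h\|_2)$.
This radius is inessential.
If $\|y\|_2>r$, then $\|v\|_2\ge r-\max_\cC\|\nabla f\|_2>0$.
By \eqref{eq:R} and the uniform differentiability of $h$ on $\cC$, this gives $R_x(v)\ge c_r$, where $c_r>0$ and $c_r\to\infty$ as $r\to\infty$.
So the condition of \cite{YJ23} implies \eqref{eq:pl}, with the same $\mu$, on $\cL(c_r/\mu)$.
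This set is all of $\cC$ when $r$ is large, and in any case DCA enters it after finitely many steps by \eqref{eq:old}.

The \emph{local symmetry coefficient} $\sigma(\Delta)$ is the largest $\sigma\in[0,1]$ such that
\begin{equation}\label{eq:sym}
d_h(x,z)\ge\sigma\,d_h(z,x)\qquad\text{whenever } x\in\cL(\Delta),\ z\in\dom h,\ d_h(x,z)\le\mu\Delta .
\end{equation}
It always exists, and it can only increase as $\Delta$ decreases.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, every sequence generated by \eqref{eq:dca} satisfies
\[
\Delta_{k+1}\le(1+\mu)^{-1-\sigma(\Delta_k)}\,\Delta_k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The proof uses the following scaling property.

\begin{lemma}\label{lem:scale}
Let $x\in\dom h$, $s>0$ and $\sigma\in(0,1]$.
Suppose that $d_h(x,z)\ge\sigma d_h(z,x)$ for all $z\in\dom h$ with $d_h(x,z)\le s$.
If $R_x(v)\ge s$, then $R_x(tv)\ge t^{1+1/\sigma}s$ for all $t\in(0,1]$.
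\end{lemma}
\begin{proof}
Fix $s'\in(0,s)$ and choose $u$ with $\ip vu-d_h(x+u,x)\ge s'$.
Put $D(\tau)=d_h(x+\tau u,x)$ and $\varphi(\tau)=\tau\ip vu-D(\tau)$.
After shortening $u$, we may assume that $\varphi$ first reaches $s'$ at $\tau=1$.
Being concave, $\varphi$ is then nondecreasing on $[0,1]$. On this interval
\[
d_h(x,x+\tau u)=\tau D'(\tau)-D(\tau)=\varphi(\tau)-\tau\varphi'(\tau)\le s'.
\]
The hypothesis therefore gives $\tau D'(\tau)\ge(1+\sigma)D(\tau)$.
So $D(\tau)/\tau^{1+\sigma}$ is nondecreasing, and $D(\tau)\le\tau^{1+\sigma}D(1)$.
With $\tau=t^{1/\sigma}$ we get
\[
R_x(tv)\ge\tau^{1+\sigma}\ip vu-D(\tau)\ge\tau^{1+\sigma}\varphi(1)=t^{1+1/\sigma}s'.
\]
Now let $s'\to s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\sigma=\sigma(\Delta_k)$. For $t>0$ let
\[
E(t)=\min_{x\in\cC}\big(f(x)-f^\star+t^{-1}d_h(x,x^{(k)})\big)\in[0,\Delta_k].
\]
The point $x^{(k+1)}$ attains $E(1)$. By \eqref{eq:dual}, \eqref{eq:descent} and \eqref{eq:pl} at $x^{(k+1)}$,
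\begin{equation}\label{eq:first}
(1+\mu)\Delta_{k+1}\le\Delta_{k+1}+d_h(x^{(k+1)},x^{(k)})=E(1)\le\Delta_k .
\end{equation}
This is \eqref{eq:old}. It remains to show that $E(1)\le(1+\mu)^{-\sigma}\Delta_k$ when $\sigma>0$.

For $t\in(0,1]$, let $x_t$ attain $E(t)$ and put $d_t=d_h(x_t,x^{(k)})$. Then $x_t\in\cL(\Delta_k)$.
The point $x_t$ minimizes the convex function $tG+(1-t)h-\ip{\nabla h(x^{(k)})}{\cdot}$, so
\[
v_t:=t^{-1}\big(\nabla h(x^{(k)})-\nabla h(x_t)\big)\in\partial f(x_t).
\]
Let $s=\mu(f(x_t)-f^\star)\le\mu\Delta_k$.
We have $R_{x_t}(v_t)\ge s$ by \eqref{eq:pl}, and $R_{x_t}(tv_t)=d_t$ by \eqref{eq:dual}.
By Lemma~\ref{lem:scale}, or trivially if $s=0$,
\[
d_t\ge t^{1+1/\sigma}s=\mu t^{1+1/\sigma}\big(E(t)-d_t/t\big),
\qquad\text{that is,}\qquad
\frac{d_t}{t^2}\ge\frac{\mu t^{1/\sigma-1}}{1+\mu t^{1/\sigma}}\,E(t).
\]
The function $E$ is finite and concave in $1/t$, hence locally Lipschitz.
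It lies below $t'\mapsto f(x_t)-f^\star+d_t/t'$ and touches it at $t'=t$.
Thus $E'(t)=-d_t/t^2$ wherever $E$ is differentiable.
It follows that $(1+\mu t^{1/\sigma})^\sigma E(t)$ has nonpositive derivative almost everywhere on $(0,1]$, and so is nonincreasing.
Letting $t\to0$ and using $E\le\Delta_k$ gives $(1+\mu)^\sigma E(1)\le\Delta_k$.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item If $h$ is $M$-self-concordant, then $\sigma(\Delta)\ge1-6M\sqrt{\mu\Delta}$ and
\[
\Delta_k\le \mathrm e^2\max\{1,\,36M^2\mu\Delta_0\}\,(1+\mu)^{1-2k}\,\Delta_0\qquad\text{for all }k\ge0.
\]
\item If $h$ is $C^2$ with positive definite Hessian near each minimizer of \eqref{eq:prob}, then
$\Delta_{k+1}\le\big((1+\mu)^{-2}+o(1)\big)\Delta_k$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\phi(\tau)=h(x+\tau(z-x))$ is $C^2$ on $[0,1]$, then
\begin{equation}\label{eq:int}
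d_h(x,z)=\int_0^1\tau\phi''(\tau)\,d\tau,\qquad d_h(z,x)=\int_0^1(1-\tau)\phi''(\tau)\,d\tau .
\end{equation}

1. The function $(\phi'')^{-1/2}$ is $M$-Lipschitz on any interval where $\phi''>0$.
So either $\phi''\equiv0$ and both distances vanish, or $\phi''>0$ on $[0,1]$.
In the second case put $c=\phi''(1)$, $r=M\sqrt c$ and $w=M\sqrt{2d_h(x,z)}$.
Then $\phi''\ge c/(1+r)^2$, whence $w\ge r/(1+r)$.
If $w<1/2$, then $r<1$ and $\phi''\le c/(1-r)^2$. Therefore
\[
\frac{d_h(x,z)}{d_h(z,x)}\ge\Big(\frac{1-r}{1+r}\Big)^2\ge(1-2w)^2\ge1-4w .
\]
The lower bound $1-4w$ is trivial for $w\ge1/2$.
Since $4\sqrt2<6$, the estimate for $\sigma$ follows.

Let $L=\log(1+\mu)$ and $b=\max\{1,6M\sqrt{\mu\Delta_0}\}$.
By \eqref{eq:first}, $1-\sigma(\Delta_j)\le\min\{1,b\,\mathrm e^{-jL/2}\}$. Hence
\[
L\sum_{j\ge0}(1-\sigma(\Delta_j))\le L+\int_0^\infty\min\{1,b\,\mathrm e^{-\tau/2}\}\,d\tau=L+2+2\log b .
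\]
Multiplying the inequalities of Theorem~\ref{thm:main} proves the bound on $\Delta_k$.

2. It suffices to show that $\sigma(\Delta)\to1$ as $\Delta\to0$.
Take $x_n\in\cC$ and $z_n\ne x_n$ with $f(x_n)\to f^\star$ and $d_h(x_n,z_n)\to0$.
Passing to a subsequence, $x_n$ tends to a minimizer $x^\star$.
The function $\tau\mapsto d_h(x,x+\tau u)$ is nondecreasing for $\tau\ge0$, and $h$ is strongly convex near $x^\star$, so $z_n\to x^\star$ as well.
Then $\max\phi''/\min\phi''\to1$, and the ratio of the two integrals in \eqref{eq:int} tends to $1$.
\end{proof}

Degenerate Hessians also give a gain.
If $h$ is a convex polynomial of degree $m$, then \eqref{eq:int} and the equivalence of norms on polynomials of degree at most $m-2$ show that $\sigma\ge c_m>0$, with $c_m$ depending only on $m$.

\subsection{Sharpness}

\begin{prop}\label{prop:exp}
Let $\sigma\in[0,1]$ and $\sigma'>\sigma$.
There is a problem satisfying Assumption~\ref{as}, with $\sigma(\Delta)\ge\sigma$ for all $\Delta$, on which $\Delta_{k+1}>(1+\mu)^{-1-\sigma'}\Delta_k$ for all $k$.
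For $\sigma=1$, equality can hold in Theorem~\ref{thm:main} for every $\mu>0$.
\end{prop}
\begin{proof}
Let $a\in(0,1]$, $c\ge1$ and $L>1$.
Put $h(x)=x^{1+a}$ for $x\ge0$ and $h(x)=c|x|^{1+a}$ for $x<0$.
Take $g=Lh$, $\cC=[0,1]$ and $x^{(0)}=1$.
Then $x^{(k+1)}=L^{-1/a}x^{(k)}$, so $\Delta_{k+1}=L^{-(1+a)/a}\Delta_k$.
For $x>0$, the least value of $R_x$ on $\partial f(x)$ is
$d_h(x,L^{1/a}x)=x^{1+a}(1+aL^{1+1/a}-(1+a)L)$.
So \eqref{eq:pl} holds with
\[
1+\mu=aL\,(L^{1/a}-1)/(L-1).
\]
For $a=c=1$ this gives $1+\mu=L$ and settles the case $\sigma=1$.

If $\sigma<1$, choose $\sigma<a<\min\{1,\sigma'\}$ and $c=2/(a-\sigma)$.
As $L\to\infty$, the quotient $\log(\Delta_k/\Delta_{k+1})/\log(1+\mu)$ tends to $1+a<1+\sigma'$.
It remains to check \eqref{eq:sym}. By homogeneity and continuity we may take $x=1$. For $z,w\ge0$,
\begin{align*}
d_h(1,z)-a\,d_h(z,1)&=(1+a)(1-a+az-z^a)\ge0,\\
d_h(1,-w)-\sigma d_h(-w,1)&=1-a\sigma+2w^{1+a}+(1+a)(cw^a-\sigma w)\ge0,
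\end{align*}
where the last step uses $w\le w^a+w^{1+a}$.
\end{proof}

The next example shows that for each fixed $\mu$, no rate better than \eqref{eq:old} follows from the assumptions of \cite{YJ23} alone.

\begin{prop}\label{prop:slow}
Let $\mu>0$ and $0<\rho<(1+\mu)^{-1/2}$.
There is a problem in $\mathbb R^3$ with $\cC$ compact, $g$ linear and $\nabla h$ Lipschitz, such that \eqref{eq:pl} holds on $\cC$ and some sequence generated by \eqref{eq:dca} has $\Delta_k=\rho^{2k}\Delta_0>0$ for all $k$.
\end{prop}
\begin{proof}
We first build a nonsmooth example in the plane.
Choose $m\in(\rho^2,\rho)$ such that the positive number $c=\rho-m/(1+\rho)-\rho^2/2$ satisfies
\begin{equation}\label{eq:c}
\mu c\le(1-\rho)^2/2 .
\end{equation}
This is possible because at $m=\rho$ the inequality reads $\mu\rho^2\le1-\rho^2$, which is strict.

Define $\psi$ on $[0,1]$ with $\psi(0)=0$ as follows.
On $[\rho,1]$, let $\psi'$ be continuous, piecewise linear and strictly increasing from $\rho^2$ to $\rho$, with mean value $m$.
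Extend it by $\psi'(\rho p)=\rho\psi'(p)$.
Then $\psi$ is $C^1$ and strongly convex, $\psi'(\rho^k)=\rho^{k+1}$, and $\psi(\rho^k)=\rho^{2k}m/(1+\rho)$.
Let $\varepsilon\ge0$ be a smooth function on $\mathbb R$ whose zero set is the closed set $\{0,1,\rho,\rho^2,\dots\}$.
Scale it so that $\psi+t\varepsilon$ is strictly convex on $[0,1]$ for $|t|\le3$. Put
\[
\gamma(s,t)=\max_{0\le p\le1}\big(ps-\psi(p)-t\varepsilon(p)\big),\qquad
h(s,t)=\tfrac12\big(s^2+\max\{t,0\}^2\big),
\]
and minimize $f=g_0-h$ over $B=[0,\rho]\times[0,2]$, where $g_0=\max\{\gamma,h\}$. Then $f^\star=0$.
The function $\gamma$ is convex.
For $(s,t)\in B$ the maximizer $p$ is unique, it solves $s=\psi'(p)+t\varepsilon'(p)$, and $\nabla\gamma(s,t)=(p,-\varepsilon(p))$.
Note that $\varepsilon'$ vanishes at the zeros of $\varepsilon$.

The points $x^{(k)}=(\rho^{k+1},0)$ satisfy $f(x^{(k)})=c\rho^{2k}>0$ and $\nabla g_0(x^{(k+1)})=(\rho^{k+1},0)=\nabla h(x^{(k)})$.
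So they form a DCA sequence.

To check \eqref{eq:pl}, let $x=(s,t)\in B$ with $f(x)>0$.
Since $\gamma(0,t)=0$ and $\gamma\le1$ on $B$, we have $s>0$ and $t<2$.
Every subgradient of $g_0+\delta_B$ at $x$ therefore has the form $(p+y_1,-\varepsilon(p)-y_2)$ with $y_1,y_2\ge0$.
If its second entry is negative, then $h^*$, and hence $R_x(v)$, is infinite.
Otherwise $p=\rho^k$ and $s=\rho^{k+1}$ for some $k$, and \eqref{eq:c} gives
\[
R_x(v)\ge\tfrac12(p+y_1-s)^2\ge\tfrac12\rho^{2k}(1-\rho)^2\ge\mu c\rho^{2k}\ge\mu f(x).
\]

Finally, minimize $\tau-h(x)$ over $\cC=\{(x,\tau)\mid x\in B,\ g_0(x)\le\tau\le3\}$, with $g(x,\tau)=\tau$.
As $h$ does not depend on $\tau$, the right side of \eqref{eq:pl} is finite only for subgradients of $G$ of the form $(\pi,0)$.
These occur exactly when $\tau=g_0(x)$ and $\pi\in\partial(g_0+\delta_B)(x)$.
So both \eqref{eq:pl} and the DCA sequence carry over.
\end{proof}

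\section{Application to log-determinant problems}\label{sec:apps}

We turn to the three problems of \cite{YJ23}.
Uniqueness of local optima for problems of this kind was established by Lau, Nair and Yao \cite{LNY22}, who construct paths leading to the optimum.
Algorithms of Blahut--Arimoto type for the first two problems appear in \cite{JGS25}.

Linear convergence of DCA is asserted in \cite[Propositions~1, 3 and~5]{YJ23}, but we cannot rely on these statements.
The proof of the first bounds $g(X)-g(X^\star)$ by a multiple of $\|X-X^\star\|_F^2$, which omits the linear term.
The other two come without separate proofs, and one of them is false as stated (Proposition~\ref{prop:common}).

Throughout, $\omega(t)=t-\log(1+t)$ and $\ell_i(X)=\log\det(X+\Sigma_i)$, where $\Sigma_1,\Sigma_2\succ0$ are $n\times n$.
The Bregman distance of $-\log\det$ is $d(S',S)=\sum_i\omega(t_i)$, where $1+t_i$ are the eigenvalues of $S^{-1}S'$.

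In the first two problems we assume that the constraint matrix $C$ is positive definite.
If it is singular, write $X=VX_0V^T$, where the columns of $V$ are a basis of its range, and replace $\Sigma_i$ by $(V^T\Sigma_i^{-1}V)^{-1}$.
This changes $g$ and $h$ on $\cC$ only by constants, and so preserves the iterates and the gaps.

\subsection{Gaussian broadcast channel with private messages}

The problem is
\begin{equation}\label{eq:p1}
\text{minimize}\quad-\ell_1(X)+\lambda\ell_2(X)\qquad\text{subject to}\quad0\preceq X\preceq C,
\end{equation}
with $g=-\ell_1$ and $h=-\lambda\ell_2$.
The broadcast channel has $\lambda>1$ \cite{WSS06}. We also allow $\lambda=1$, which is the wiretap channel \cite{LS09}.

\begin{prop}\label{prop:private}
Let $\lambda\ge1$, let $X^\star$ solve \eqref{eq:p1}, and put $D_k=d_h(X^{(k)},X^\star)$.
From every feasible starting point,
\begin{equation}\label{eq:global}
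\Delta_{k+1}+D_{k+1}\le\frac{D_k}{\lambda},\qquad
\Delta_{k+1}\le\frac{D_0}{\lambda+\lambda^2+\dots+\lambda^{k+1}} .
\end{equation}
Moreover, whenever $\Delta_k<1/2$,
\begin{equation}\label{eq:local}
\Delta_{k+1}\le\frac{\lambda^{-2+6\sqrt{\Delta_k}}}{(1-\sqrt{2\Delta_k})^2}\,\Delta_k .
\end{equation}
\end{prop}

For $X^{(0)}=0$ one has $D_0\le\lambda\log\det(I+\Sigma_2^{-1}C)$.

For $\lambda>1$, both $1/\lambda$ and $\lambda^{-2}$ are optimal.
If $n=1$ and $\Sigma_2=\lambda\Sigma_1$, then $X^{(k+1)}=X^{(k)}/\lambda$, $X^\star=0$ and $f'(0)=0<f''(0)$.
So $\Delta_{k+1}/\Delta_k\to\lambda^{-2}$, while $D_1/D_0\to1/\lambda$ as $X^{(0)}=C\to\infty$.
By Corollary~\ref{cor}, any PL constant of this example is at most $\lambda-1$.
Thus \eqref{eq:old} could not give a factor below $1/\lambda$.

The next lemma applies the channel enhancement idea of \cite{WSS06,LS09} to the DCA subproblem.

\begin{lemma}\label{lem:enh}
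Let $P\succ0$ and $-P\in\partial G(X)$. For every feasible $Z$, we have $P^{-1}+Z-X\succ0$ and
\[
\ell_1(Z)-\ell_1(X)\le\log\det(I+P(Z-X)).
\]
\end{lemma}
\begin{proof}
There are multipliers $\Lambda_1,\Lambda_2\succeq0$ with
\[
\hat K:=(X+\Sigma_1)^{-1}+\Lambda_1=P+\Lambda_2,\qquad\Lambda_1X=0,\qquad\Lambda_2(C-X)=0.
\]
Since $X^{1/2}\hat KX^{1/2}=X^{1/2}(X+\Sigma_1)^{-1}X^{1/2}\prec I$, we have $\hat K^{-1}\succ X$.
Put $U=Z-X$. For $0\prec K\preceq\hat K$ it follows that $N:=K^{-1}+U\succ Z\succeq0$.
For such $K$, the function $J(K)=\log\det(I+KU)=\log\det K+\log\det N$ has gradient
\[
\nabla J(K)=K^{-1}-K^{-1}N^{-1}K^{-1}=U-UN^{-1}U .
\]
By complementarity and $N\succ Z$,
\[
\ip{\Lambda_1}{\nabla J(K)}=\ip{\Lambda_1}{Z-ZN^{-1}Z}\ge0,\qquad
\ip{\Lambda_2}{\nabla J(K)}\le\ip{\Lambda_2}{Z-C}\le0 .
\]
Integrating along the two segments that end at $\hat K$ gives $J((X+\Sigma_1)^{-1})\le J(\hat K)\le J(P)$.
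\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:private}]
Put $Y_k=X^{(k)}+\Sigma_2$ and $V=X^\star+\Sigma_2$.
Apply Lemma~\ref{lem:enh} at $X^{(k+1)}$ with $P=\lambda Y_k^{-1}$ and $Z=X^\star$.
It shows that $T=Y_k+\lambda(V-Y_{k+1})\succ0$ and
\[
\Delta_{k+1}\le\log\det(V^{-1}T)-\log\det(V^{-1}Y_k)+\lambda\log\det(V^{-1}Y_{k+1}).
\]
Now $\log\det(V^{-1}T)\le\tr(V^{-1}T-I)=\tr(V^{-1}Y_k-I)-\lambda\tr(V^{-1}Y_{k+1}-I)$.
Substituting gives $\Delta_{k+1}\le D_k/\lambda-D_{k+1}$.
Multiply this by $\lambda^{k+1}$, sum, and use the monotonicity of the gaps to obtain the second bound in \eqref{eq:global}.

For \eqref{eq:local}, put $\epsilon=\sqrt{2\Delta_k}<1$ and $\mu=\lambda(1-\epsilon)-1$.
We may assume that $\mu>0$, since otherwise the factor in \eqref{eq:local} is at least $1$.
We claim that \eqref{eq:pl} holds on $\cL(\Delta_k)$ with this $\mu$.

Let $X\in\cL(\Delta_k)$, $Y=X+\Sigma_2$, $-P\in\partial G(X)$ and $v=-P-\nabla h(X)$.
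There is nothing to prove if $R_X(v)\ge\lambda\Delta_k$.
Otherwise $R_X(v)$ is finite, so $P\succ0$ and $R_X(v)=\lambda\sum_i\omega(b_i)$, where $1+b_i$ are the eigenvalues of $PY/\lambda$.
Since $\omega(b)\ge b^2/2$ for $b\le0$, all $b_i\ge-\epsilon$.
With $c=\lambda/(\lambda-1)$, we have $(\lambda-1)(1+cs)\ge\mu>0$ for $s\ge-\epsilon$.
Put $U=X^\star-X$ and write $Y+U$ as the convex combination
\[
Y+U=\tfrac1\lambda\big[\lambda(P^{-1}+U)\big]+\tfrac1c\big[c(Y-P^{-1})\big].
\]
The first bracket is positive definite by Lemma~\ref{lem:enh}.
So is the second, because $cY^{-1}(Y-P^{-1})$ has eigenvalues $(1+cb_i)/(1+b_i)$.
The lemma and the concavity of $\log\det$ now give
\begin{align*}
f(X)-f^\star&\le\log\det(I+PU)-\lambda\log\det(I+Y^{-1}U)\\
&\le\sum_i\big(\lambda\log(1+b_i)-(\lambda-1)\log(1+cb_i)\big)\\
&=\sum_i\int_0^{b_i}\frac{\lambda s}{1+s}\,\frac{ds}{(\lambda-1)(1+cs)}
\le\frac\lambda\mu\sum_i\omega(b_i).
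\end{align*}
This proves the claim.
Corollary~\ref{cor} with $M=\lambda^{-1/2}$ gives $\sigma(\Delta_k)\ge1-6\sqrt{\Delta_k}$.
Since $1+\mu\le\lambda$, Theorem~\ref{thm:main} yields \eqref{eq:local}.
\end{proof}

\subsection{Gaussian broadcast channel with a common message}

We write the second problem of \cite{YJ23} in the variables $X$ and $W=X+Y$, which does not affect DCA:
\begin{equation}\label{eq:p2}
\text{minimize}\quad-\ell_1(X)+\lambda\ell_2(X)-\beta\ell_2(W)+\alpha\ell_1(W)
\qquad\text{subject to}\quad0\preceq X\preceq W\preceq C .
\end{equation}
Here $g=-\ell_1(X)-\beta\ell_2(W)$ and $h=-\lambda\ell_2(X)-\alpha\ell_1(W)$, with $\lambda>1$, $\beta>0$ and $\alpha\ge0$.
The weights that arise from the capacity region satisfy $\beta<\alpha$; see \cite{GN14} and \cite[Section~III]{JGS25}.
In \cite{YJ23} all $\alpha\in[0,1]$ and $\beta>0$ are allowed, and the four cases below exhaust that range.
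Fix $\chi\ge1$ such that $C+\Sigma_i\preceq\chi\Sigma_j$ for all $i,j\in\{1,2\}$.

\begin{prop}\label{prop:common}
DCA for \eqref{eq:p2} behaves as follows. In the first three cases the starting point is any feasible point.
\begin{enumerate}
\item If $\beta<\alpha$, then \eqref{eq:pl} holds on $\cC$ with
$\mu=\delta^2/(8\chi^9)$, where $\delta=\min\{1-1/\lambda,\,1-\beta/\alpha\}$.
Hence $\Delta_k=O((1+\mu)^{-2k})$.
\item If $\beta=\alpha$, then $\Delta_k\to0$.
\item If $\beta>\alpha\lambda$ and $\alpha\le1$, then $W^{(k)}=C$ for all large $k$, and $\Delta_{k+1}\le(\lambda^{-2}+o(1))\Delta_k$.
\item If $\alpha<\beta\le\alpha\lambda$, then there are data with $n=1$ for which DCA has a fixed point that is not optimal.
\end{enumerate}
\end{prop}
\begin{proof}
Let $z=(X,W)$ be feasible, let $v\in\partial f(z)$, and let $z^\star=(X^\star,W^\star)$ be optimal.
We first derive an inequality that is valid for all weights. Put
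\begin{gather*}
E=X-X^\star,\qquad A=(X^\star+\Sigma_1)^{-1},\qquad B=(X+\Sigma_2)^{-1},\qquad q_X=\tr(AEBE),\\
\xi_X=E+EAE=EA(X+\Sigma_1),\qquad\eta_X=E-EBE=EB(X^\star+\Sigma_2).
\end{gather*}
The product forms give $\ip{\nabla\ell_1(X)}{\xi_X}=\tr(EA)$ and $\ip{\nabla\ell_2(X^\star)}{\eta_X}=\tr(EB)$. Hence
\begin{equation}\label{eq:id}
\ip{\nabla\ell_i(X)}{\xi_X}-\ip{\nabla\ell_i(X^\star)}{\eta_X}=q_X\qquad\text{for both }i=1,2 .
\end{equation}
Define $q_W,\xi_W,\eta_W$ in the same way from $W$ and $W^\star$, and let $\xi=(\xi_X,\xi_W)$ and $\eta=(\eta_X,\eta_W)$.

The mean $((1-\tau)(X+\Sigma)^{-1}+\tau(X'+\Sigma)^{-1})^{-1}-\Sigma$ is order preserving in $(X,X')$, and equals $X$ when $X'=X$.
Applied to both blocks, it therefore joins any two feasible points by a feasible path.
The path from $z$ to $z^\star$ with $\Sigma=\Sigma_1$ has initial velocity $-\xi$.
The path from $z^\star$ to $z$ with $\Sigma=\Sigma_2$ has initial velocity $\eta$.
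Thus $\ip y\xi\ge0$ for $y\in N_\cC(z)$, and $\ip{\nabla f(z^\star)}\eta\ge0$. With \eqref{eq:id} this gives
\begin{equation}\label{eq:two}
\ip v\xi\ge(\lambda-1)q_X+(\alpha-\beta)q_W .
\end{equation}

1. For $u=(U_1,U_2)$, put $\tilde U_1=B^{1/2}U_1B^{1/2}$ and $\tilde U_2=(W+\Sigma_1)^{-1/2}U_2(W+\Sigma_1)^{-1/2}$.
Let $\|u\|^2=\lambda\|\tilde U_1\|_F^2+\alpha\|\tilde U_2\|_F^2$, and let $|u|$ be the larger of the spectral norms of $\tilde U_1$ and $\tilde U_2$.
Put $\zeta=z-z^\star$.
Any two matrices $S,S'$ of the form $Z+\Sigma_i$ with $0\preceq Z\preceq C$ satisfy $S\preceq\chi S'$.
By \eqref{eq:two} and the product form of $\xi$, it follows that
\[
\ip v\xi\ge\delta\chi^{-2}\|\zeta\|^2,\qquad\|\xi\|\le\chi^2\|\zeta\|,\qquad|\zeta|\le\chi,\qquad|\xi|\le\chi^3 .
\]
For $a\ge1$ and $1+t\ge1/a$ we have $\omega(t)\le at^2/2$.
So $d_h(z^\star,z)\le\frac\chi2\|\zeta\|^2$, and $d_h(z+u,z)\le\|u\|^2$ whenever $|u|\le1/2$.
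Convexity of $G$ gives $f(z)-f^\star\le\ip v\zeta+d_h(z^\star,z)$.

Now take $u=\zeta+\chi^3\xi/\delta$ and $K=2\chi^5/\delta$, so that $\mu=\chi/(2K^2)$. Then
\[
\ip vu\ge f(z)-f^\star+\tfrac\chi2\|\zeta\|^2,\qquad\|u\|\le K\|\zeta\|,\qquad|\mu u|\le\mu K\chi\le\tfrac12 .
\]
Using $\mu u$ in \eqref{eq:R}, we get $R_z(v)\ge\mu\ip vu-\mu^2K^2\|\zeta\|^2\ge\mu(f(z)-f^\star)$.
The rate follows from Corollary~\ref{cor}.

2. Let $z$ be a cluster point of the iterates.
Passing to the limit in $f(z^{(k+1)})\le f(z')+d_h(z',z^{(k)})$, for $z'\in\cC$, shows that $z$ minimizes $f+d_h(\cdot,z)$ over $\cC$.
So $0\in\partial f(z)$, and \eqref{eq:two} gives $X=X^\star$.
Then $W$ is a fixed point of DCA for minimizing $-\ell_2+\ell_1$ over $X^\star\preceq W\preceq C$.
After a translation this is \eqref{eq:p1} with weight $1$, so $W$ is optimal for it by \eqref{eq:global}.
Hence $f(z)=f^\star$.

3. Write $(X,W)=z^{(k+1)}$, $P=\lambda(X^{(k)}+\Sigma_2)^{-1}$ and $Q=\alpha(W^{(k)}+\Sigma_1)^{-1}$.
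The optimality conditions of the subproblem give $\Lambda_2,\Lambda_3\succeq0$ with $\Lambda_2(W-X)=0$, $\Lambda_3(C-W)=0$ and
\[
(X+\Sigma_1)^{-1}\preceq P+\Lambda_2,\qquad\Lambda_3=\beta(W+\Sigma_2)^{-1}+\Lambda_2-Q .
\]
Fix $\epsilon>0$ such that $\beta>\alpha\lambda'+\epsilon\chi$, where $\lambda'=(1+\epsilon)\lambda$.
By \eqref{eq:descent}, $d_h(z^{(k+1)},z^{(k)})\to0$.
So for large $k$ we have $P\preceq\lambda'(X+\Sigma_2)^{-1}$ and $Q\preceq(1+\epsilon)\alpha(W+\Sigma_1)^{-1}$.
With $Y=W-X\succeq0$, every vector $u$ satisfies
\[
u^T(W+\Sigma_i)^{-1}u=\min_w\big((u-Yw)^T(X+\Sigma_i)^{-1}(u-Yw)+w^TYw\big).
\]
Since $\Lambda_2Y=0$ and $\lambda'\ge1$, the bound $(X+\Sigma_1)^{-1}\preceq\lambda'(X+\Sigma_2)^{-1}+\Lambda_2$ therefore also holds with $W$ in place of $X$. Consequently
\[
\Lambda_3\succeq(\beta-\alpha\lambda'-\epsilon\chi)(W+\Sigma_2)^{-1}+(1-\alpha)\Lambda_2\succ0,
\]
and $W=C$.
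From then on, $X^{(k)}$ follows DCA for \eqref{eq:p1}.
The constant sequence $z^\star$ is also a DCA sequence, so $W^\star=C$ and the gaps of the two problems agree.
Proposition~\ref{prop:private} gives the rate.

4. Take $\Sigma_1=1$ and $\Sigma_2\in[\beta/\alpha,\lambda]$.
The partial derivatives of $f$ at $(0,0)$ are $\lambda/\Sigma_2-1\ge0$ and $\alpha-\beta/\Sigma_2\ge0$.
So $(0,0)$ is the unique solution of its own strictly convex subproblem.
But $f(0,C)-f(0,0)\to-\infty$ as $C\to\infty$, because $\beta>\alpha$.
\end{proof}

For instance, let $(\alpha,\beta,\lambda)=(1,2,4)$ and $(\Sigma_1,\Sigma_2,C)=(1,3,6)$.
The origin is then a strict local minimizer, and $f(0,C)-f(0,0)=\log(7/9)<0$.
This contradicts \cite[Proposition~3]{YJ23}.

\subsection{The generalized Brascamp--Lieb problem}

For $X=(X_1,\dots,X_p)$, let $\cA_j(X)=\sum_iA_{ij}X_iA_{ij}^T$. The third problem \cite{AJN22,LNY22} is
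\begin{equation}\label{eq:p3}
\text{minimize}\quad-\sum_{i=1}^p\beta_i\log\det X_i+\sum_{j=1}^q\alpha_j\log\det(\cA_j(X)+\rho I)
\qquad\text{subject to}\quad0\preceq X_i\preceq C_i ,
\end{equation}
with $g=-\sum_i\beta_i\log\det X_i$.
We assume that $\alpha_j,\beta_i,\rho>0$, that $C_i\succ0$, and that some $A_{ij}\ne0$. No rank condition is needed.
For the classical problem, without constraints and with $\rho=0$, see \cite{SVY18} for geodesic convexity and \cite{WS22} for DCA.
Define, with $\|\cdot\|_2$ the spectral norm,
\[
s=\max_j\|\cA_j(C)\|_2,\qquad\theta=\frac s{s+\rho},\qquad
\gamma_0=\max\Big\{2,\ \frac{s\sum_j\alpha_j}{\rho\min_i\beta_i}\Big\}.
\]

\begin{prop}\label{prop:bl}
From every feasible starting point with positive definite blocks, DCA for \eqref{eq:p3} satisfies
\[
\Delta_{k+1}\le\Big(1-\frac{1-\theta}{2\log\gamma_0}\Big)\Delta_k\quad\text{for all }k,
\qquad\text{and}\qquad\Delta_{k+1}\le(\theta^2+o(1))\Delta_k .
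\]
The constant $\theta^2$ is optimal for every $\theta\in(0,1)$.
\end{prop}
\begin{proof}
Let $\gamma>1$, and let $X$ be feasible with $X_i^\star\preceq\gamma X_i$ for all $i$, for some minimizer $X^\star$.
We claim that \eqref{eq:pl} holds at $X$ with
\begin{equation}\label{eq:mu3}
1+\mu=\frac{\log\gamma}{\log(1-\theta+\theta\gamma)} .
\end{equation}

We begin with an upper bound on $h$. Put $S_j=\cA_j(X)+\rho I$ and
\[
K_j=\theta^{-1/2}S_j^{-1/2}\big[A_{1j}X_1^{1/2}\ \cdots\ A_{pj}X_p^{1/2}\big],\qquad
\Pi=\sum_j\alpha_jK_j^TK_j .
\]
Since $\cA_j(X)\preceq sI$, we have $K_jK_j^T\preceq I$.
Let $N$ be symmetric and block diagonal with $I+\theta N\succ0$, and put $X_i'=X_i^{1/2}(I+N_i)X_i^{1/2}$. Then
\[
S_j^{-1/2}(\cA_j(X')+\rho I)S_j^{-1/2}=I+\theta K_jNK_j^T .
\]
If $u$ is a unit eigenvector of this matrix, then $\|K_j^Tu\|_2\le1$.
So the corresponding eigenvalue is a convex combination of $1$ and the eigenvalues of $I+\theta N$.
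It is thus positive, and by Jensen's inequality its logarithm is at least $u^TK_j\log(I+\theta N)K_j^Tu$.
Summing over an eigenbasis and over $j$ gives
\begin{equation}\label{eq:jensen}
h(X')-h(X)\le-\ip\Pi{\log(I+\theta N)}.
\end{equation}

Let $U$ be block diagonal with $U_i=X_i^{-1/2}X_i^\star X_i^{-1/2}-I$. Its eigenvalues lie in $(-1,\gamma-1]$.
Put $L=\ip\Pi{\log(I+\theta U)}$.
Taking $N=U$ in \eqref{eq:jensen} gives
\[
f(X)-f^\star\le\sum_i\beta_i\tr\log(I+U_i)-L .
\]
Next take $N=((I+\theta U)^{-\mu}-I)/\theta$, for which \eqref{eq:jensen} reads $h(X')-h(X)\le\mu L$.
For $v\in\partial f(X)$, the blocks of $v+\nabla h(X)$ are $-\beta_iX_i^{-1}+\Lambda_i$, with $\Lambda_i\succeq0$ and $\Lambda_i(C_i-X_i)=0$.
Bernoulli's inequality gives $N\succeq-\mu U$, so $\ip{\Lambda_i}{X_i'-X_i}\ge\mu\ip{\Lambda_i}{C_i-X_i^\star}\ge0$.
Using $X'-X$ in \eqref{eq:R}, we get $R_X(v)\ge-\sum_i\beta_i\tr N_i-\mu L$. Therefore
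\[
R_X(v)-\mu(f(X)-f^\star)\ge\sum_i\beta_i\tr\varphi(U_i),\qquad
\varphi(t)=\frac{1-(1+\theta t)^{-\mu}}\theta-\mu\log(1+t).
\]
The derivative $\varphi'(t)$ has the sign of $1+t-(1+\theta t)^{1+\mu}$.
This concave function vanishes at $0$ and, by \eqref{eq:mu3}, at $\gamma-1$.
Hence $\varphi\ge\varphi(0)=0$ on $(-1,\gamma-1]$, which proves the claim.

Let $T_i=-C_i^{1/2}\nabla_ih(X^{(k)})C_i^{1/2}$, so that $0\preceq T_i\preceq(s/\rho)(\sum_j\alpha_j)I$.
The optimality conditions show that the subproblem is solved by
\[
X_i^{(k+1)}=C_i^{1/2}\big(\max\{I,T_i/\beta_i\}\big)^{-1}C_i^{1/2},
\]
where the maximum acts on eigenvalues (compare \cite[Proposition~4]{YJ23}).
Thus $X_i^\star\preceq C_i\preceq\gamma_0X_i^{(k+1)}$.
Inequality \eqref{eq:first} uses \eqref{eq:pl} only at the new iterate, so it holds with $\gamma=\gamma_0$ in \eqref{eq:mu3}.
Since $\log(1-\theta+\theta\gamma_0)\le\log\gamma_0-(1-\theta)/2$, the first bound follows.

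The sublevel sets are compact and have positive definite blocks.
So for each $\gamma>1$, the claim applies to all of $\cL(\Delta)$ once $\Delta$ is small enough.
As $\gamma\to1$, \eqref{eq:mu3} tends to $1/\theta$.
Theorem~\ref{thm:main} and Corollary~\ref{cor} now give the second bound.

For optimality, take the scalar problem with $p=q=1$, $A_{11}=\alpha_1=1$, $C_1=s$ and $\beta_1=\theta$.
Then $s-X^{(k+1)}=\theta(s-X^{(k)})$ and $f'(s)=0<f''(s)$, so $\Delta_{k+1}/\Delta_k\to\theta^2$ if $X^{(0)}<s$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the extended PL condition, each DCA step divides the gap by at least $(1+\mu)^{1+\sigma}$.
The bound of \cite{YJ23} and the Euclidean squared rate are the two ends of this scale, and each is optimal for every $\mu$.
For $0<\sigma<1$ we have shown that the exponent is optimal, but the exact worst case at a fixed $\mu$ remains open.
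For the log-determinant problems \eqref{eq:p1} and \eqref{eq:p3}, the theorem gives the optimal asymptotic factors $\lambda^{-2}$ and $\theta^2$.
For \eqref{eq:p2} we have not optimized the constant $\mu$, and we have no rate when $\beta=\alpha$.
All of our results assume that the subproblems are solved exactly.

\end{document}
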